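# Covering numbers of Gaussian reproducing kernel Hilbert spaces on fractals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn [J. Complexity 27 (2011) 489–499] showed that the metric entropy of the unit ball of a Gaussian reproducing kernel Hilbert space (RKHS) on $[0,1]^d$ has order $(\log\frac1\varepsilon)^{d+1}/(\log\log\frac1\varepsilon)^d$. We ask which number takes the place of $d$ when the cube is replaced by a fractal.

We find the *strong asymptotics* for every self-affine set. They depend on the dimension and degree of its Zariski closure, and not on its Hausdorff dimension. Brownian paths, Weierstrass graphs and non-degenerate attractors of analytic contractions have asymptotically the entropy of a solid cube. The main step is to prove that sets with a local Markov property are not pluripolar. This also shows that every compact subset of $\mathbb R^d$ satisfying Markov's inequality is $L$-regular. As an application we obtain the exact logarithmic small deviations of a smooth Gaussian field over these fractals.

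*Keywords:* Covering numbers; Gaussian RKHS; Self-affine sets; Markov's inequality; Pluripolar sets; Small deviations

## 1. Introduction

Error bounds for kernel methods often rest on the covering numbers of a ball in an RKHS. Since data tend to occupy a thin part of the ambient space, one would like to know how these numbers depend on the set that carries the data.

For an operator $T:E\to F$ between Banach spaces, the *covering number* $\mathcal N(\varepsilon,T)$ is the least number of $\varepsilon$-balls in $F$ needed to cover the image of the unit ball of $E$. Given a compact set $X\subset\mathbb R^d$, let $H_\sigma(X)$ be the RKHS of the kernel $\exp(-\sigma^2\|x-y\|_2^2)$ on $X$, and let $I_{\sigma,X}:H_\sigma(X)\to C(X)$ be the embedding. Improving a bound of Zhou [28], Kühn [19] proved that, as $\varepsilon\to0$,

$$\log\mathcal N(\varepsilon,I_{\sigma,[0,1]^d})\asymp\psi_d(\varepsilon),\qquad\text{where}\quad \psi_k(\varepsilon):=\frac{(\log\frac1\varepsilon)^{k+1}}{(\log\log\frac1\varepsilon)^k}.\tag{1}$$

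For general $X$, Steinwart and Fischer [25] bound the entropy by a multiple of $\psi_d(\varepsilon)$ times the number of balls of radius $1/\sigma$ needed to cover $X$. This is how the box dimension enters the learning rates of Hamm and Steinwart [12], but the exponent in $\varepsilon$ remains the ambient one. Altschuler and Parrilo [1] lower the exponent in the related problem of low-rank approximation when $X$ lies in an algebraic variety. For rougher kernels, Takhanov [27] has studied effective dimensions of fractals numerically.

Our question is: *which dimension appears in (1) when $X$ is a fractal?* For a self-affine set whose Zariski closure has dimension $k\ge1$ and degree $D$, we show that the entropy is asymptotic to $\frac{2^kD}{(k+1)!}\psi_k(\varepsilon)$. Thus a self-similar set that lies in no hyperplane behaves like the cube, even in the constant, however small its Hausdorff dimension. So does a Brownian path in $\mathbb R^d$, for every $d$.

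The difficulty is the lower bound. Kühn's proof uses tensor products and the determinant of the Hilbert matrix, and neither is available on a general fractal. The appropriate substitute is non-pluripolarity, whose role in the entropy of holomorphic functions is well understood, see [9,10]. Products of Cantor sets of positive dimension are known to be non-pluripolar [7], and this covers the simplest fractals, which contain such products.

We prove a criterion that needs no product structure. It also applies to every compact subset of $\mathbb R^d$ satisfying Markov's inequality. Whether such sets are non-pluripolar, or even $L$-regular, is a question of Pleśniak, see [22]. To our knowledge it had been answered only in one variable, by Białas-Cież [3] and by Białas-Cież and Eggink [4].

Section 2 collects background and reduces the entropy problem to non-pluripolarity. The criterion is proved in Section 3. Section 4 treats fractals, and Section 5 treats small deviations.

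## 2. Preliminaries

Throughout, $\sigma>0$ is fixed, $X\subset\mathbb R^d$ is compact and non-empty, and $t=\log\frac1\varepsilon$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio stays between positive constants. The constants $c,C>0$ may change from line to line, and $c_n,C_n$ may also depend on $n$.

We denote by $\Delta(z,r)$ the closed complex polydisc with center $z$ and radius $r$, and by $\|f\|_A$ the supremum of $|f|$ on a set $A$. The complex polynomials of degree at most $n$ form the space $\mathcal P_n$, and $\|P\|_1$ is the sum of the moduli of the coefficients of $P$. If the components of an affine map $S$ have $\|\cdot\|_1$-norm at most $s$, where $s\ge1$, then

$$\|P\circ S\|_1\le s^n\|P\|_1\qquad(P\in\mathcal P_n).\tag{2}$$

Since all norms on $\mathcal P_n$ are equivalent, it follows that for $z$ in a bounded set and $0<\delta\le1$

$$\|P\|_{\Delta(z,\delta)}\ge c_n\delta^n\|P\|_1\qquad(P\in\mathcal P_n).\tag{3}$$

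### 2.1. Gaussian RKHSs

Put $\gamma(x)=\exp(-\sigma^2\|x\|_2^2)$. By [26], the functions

$$e_\nu(x)=\sqrt{(2\sigma^2)^{|\nu|}/\nu!}\;x^\nu\gamma(x)\qquad(\nu\in\mathbb N_0^d)$$

are an orthonormal basis of $H_\sigma(\mathbb R^d)$. In particular, the functions in its unit ball extend to entire functions with locally uniform bounds. Their restrictions to $X$ form the unit ball $\mathcal B$ of $H_\sigma(X)$. Let $E_n=\operatorname{span}\{e_\nu|_X:|\nu|<n\}$.

**Lemma 1.** *For $n\ge0$, $f\in\mathcal B$ and real $P\in\mathcal P_n$,*

$$\operatorname{dist}_{C(X)}(f,E_n)\le\delta_n:=\sqrt{C^n/n!}\qquad\text{and}\qquad\|\gamma P\|_{H_\sigma(X)}\le C^n\sqrt{n!}\,\|P\|_1.$$

The first bound is the tail estimate in [19, proof of Theorem 3]. The second follows from $\nu!\le|\nu|!$.

### 2.2. Pluripolar sets

A subset of a complex manifold is *pluripolar* if every point has a connected neighborhood carrying a plurisubharmonic (psh) function $u\not\equiv-\infty$ that equals $-\infty$ on the subset. In a variety, the term refers to the regular part. See [17] for background. We use two classical theorems.

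**Lemma 2** (Ohsawa–Takegoshi [21], in the form used in [8]). *Let $\phi$ be psh on an open polydisc $U\subset\mathbb C^d$ of radius $R$, and let $z_0\in U$ with $\phi(z_0)>-\infty$. There is a holomorphic $F$ on $U$ with $F(z_0)=1$ and*

$$\int_U|F|^2e^{-\phi}\le C(d)R^{2d}e^{-\phi(z_0)}.$$

**Lemma 3** (Sadullaev [23]). *Let $V\subset\mathbb C^d$ be an irreducible algebraic variety, and let $X,K\subset V$ be compact, with $X$ not pluripolar in $V$. There is $C$ such that $\|P\|_K\le C^{\deg P}\|P\|_X$ for all polynomials $P$.*

### 2.3. Covering numbers on non-pluripolar sets

Call a finite Borel measure $\mu$ on $X$ *admissible* if, for some $a,c>0$, we have $\mu(X\cap\Delta(x,r))\ge cr^a$ for all $x\in X$ and $0<r\le1$. Self-affine measures with positive weights and occupation measures of Hölder paths are admissible.

The next lemma is a volume computation. Its upper estimate follows an idea of Lorentz [20].

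**Lemma 4.** *Let $X$ be a non-pluripolar subset of an irreducible algebraic variety $V\subset\mathbb C^d$ of dimension $k\ge1$ and degree $D$. Then*

$$\log\mathcal N(\varepsilon,I_{\sigma,X})\sim\frac{2^kD}{(k+1)!}\,\psi_k(\varepsilon).\tag{4}$$

*The target space may be replaced by $L_p(\mu)$ for admissible $\mu$ and $1\le p<\infty$.*

**Proof.** Let $N$ be minimal with $\delta_N\le\varepsilon$, so that $N\sim2t/\log t$. For any sequence $d_n\sim Dn^{k-1}/(k-1)!$,

$$\sum_{n<N}d_n\Big(t-\tfrac12\log n!+O(N)\Big)\sim\frac D{(k-1)!}\Big(\frac{tN^k}k-\frac{N^{k+1}\log N}{2(k+1)}\Big)\sim\frac{2^kD}{(k+1)!}\psi_k(\varepsilon).\tag{5}$$

*Upper estimate.* It suffices to treat $C(X)$. Since $X$ is Zariski dense in $V$, the Hilbert polynomial of $V$ shows that $d_n=\dim(E_{n+1}/E_n)$ has the growth required in (5).

Suppose that a subset of $\mathcal B$ has diameter at most $\eta$ in $C(X)/E_{n+1}$, where $n<N$ and $\eta\ge2\varepsilon$. In $C(X)/E_n$ it lies within $\eta$ of a translate of the ball of radius $2\delta_n+\eta$ in $E_{n+1}/E_n$. That ball is covered by at most $(3+4\delta_n/\eta)^{d_n}\le(5\delta_n/\varepsilon)^{d_n}$ balls of radius $\eta$. So the subset splits into that many pieces of diameter at most $4\eta$ in $C(X)/E_n$.

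The set $\mathcal B$ has diameter at most $2\varepsilon$ modulo $E_N$. Descending to $E_0=\{0\}$ gives

$$\log\mathcal N(2\cdot4^N\varepsilon,I_{\sigma,X})\le\sum_{n<N}d_n\log(5\delta_n/\varepsilon).$$

As $2\cdot4^N\varepsilon=\varepsilon^{1-o(1)}$, the upper estimate follows from (5).

*Lower estimate.* Choose real linear forms $\ell_0,\dots,\ell_k$ in general position and put $\pi=(\ell_1,\dots,\ell_k)$. Over a suitable closed polydisc in $\mathbb C^k$, the variety $V$ consists of $D$ disjoint holomorphic sheets, and $\ell_0$ separates the points of each fiber. Let $K$ be the union of these sheets, and consider

$$P=\sum_{j<D}\sum_{|\alpha|<N}c_{j\alpha}\,\ell_0^j\,\pi^\alpha\qquad(c_{j\alpha}\in\mathbb R).$$

Inverting a Vandermonde matrix on each fiber bounds the polynomials $\sum_\alpha c_{j\alpha}\zeta^\alpha$ on the polydisc by $C\|P\|_K$. Cauchy's estimates, (2) and Lemma 3 then give

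$$\max|c_{j\alpha}|\le C^N\|\gamma P\|_X.\tag{6}$$

If $\max|c_{j\alpha}|=1$, then $\gamma P$ has Lipschitz constant at most $C^N$ on $X$. Hence, with a larger $C$, we have $|\gamma P|\ge C^{-N}$ on some set $X\cap\Delta(x,C^{-N})$ with $x\in X$. Thus (6) also holds for the norm of $L_p(\mu)$.

By Lemma 1, $\gamma P\in\mathcal B$ whenever all $|c_{j\alpha}|\le C^{-N}(|\alpha|!)^{-1/2}$, with $C$ large enough. By (6), the coefficient vectors belonging to one $\varepsilon$-ball lie in a cube of side $2C^N\varepsilon$. Comparing volumes bounds the entropy from below by the sum in (5), with $d_n=D\binom{n+k-1}{k-1}$. □

## 3. Main result and proof

We say that $X$ has the *local Markov property* if there are $\kappa\ge1$ and constants $c_n>0$ such that

$$\|P\|_{X\cap\Delta(x,r)}\ge c_n\,r^{\kappa n}\,\|P\|_1\qquad(x\in X,\ 0<r\le1,\ n\ge1,\ P\in\mathcal P_n).\tag{7}$$

Conditions of this kind were introduced by Jonsson and Wallin [15] for $\kappa=1$ and by Bos and Milman [6] in general. It suffices to check (7) for real $P$, and for $r$ below a threshold depending on $n$.

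Nothing is assumed about the size of $c_n$, so compactness arguments can be used to verify (7). The entropy estimate, by contrast, needs the exponential bound (6). The following theorem leads from one to the other.

**Theorem 5.** *Let $X\subset\mathbb R^d$ have the local Markov property. There are $\theta=\theta(\kappa,d)\in(0,1)$ and $r_0>0$ such that*

$$\max_{\Delta(x,r^4)}u\le\theta\max_{X\cap\Delta(x,2r)}u+(1-\theta)\max_{\Delta(x,2r)}u\tag{8}$$

*whenever $x\in X$, $0<r\le r_0$ and $u$ is psh near $\Delta(x,2r)$. Consequently $X$ is not pluripolar in $\mathbb C^d$, and*

$$\log\mathcal N(\varepsilon,I_{\sigma,X})\sim\frac{2^d}{(d+1)!}\,\psi_d(\varepsilon).\tag{9}$$

*The target space may be replaced by $L_p(\mu)$ for admissible $\mu$ and $1\le p<\infty$.*

**Proof.** By (8), a psh function that is $-\infty$ on $X$ near $x$ is $-\infty$ on a polydisc. So $X$ is not pluripolar, and Lemma 4 applies with $V=\mathbb C^d$. It remains to prove (8).

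Fix an integer $q\ge4\kappa+1$ and put

$$A=d!\,q^d,\qquad B=2(A+d+1).$$

In Steps 1 and 2, $m\ge2$ is an arbitrary integer and $r\le\frac12$ is sufficiently small in terms of $m$ and $X$. It is essential that $A$ and $B$ do not depend on $m$.

*Step 1. From polynomials to holomorphic functions.*

Let $x\in X$ and let $F$ be holomorphic near $\Delta(x,r)$. We claim that

$$\|F\|_{\Delta(x,r)}\le r^{-m}\ \text{ and }\ \|F\|_{\Delta(x,r^4)}\ge1\quad\Longrightarrow\quad\|F\|_{X\cap\Delta(x,r^4)}\ge r^{Am}.\tag{10}$$

A Taylor polynomial of $F$ will not do, since for large $\kappa$ its error exceeds the right side of (7). Instead we construct, as in transcendence theory, an auxiliary polynomial that is almost a multiple of $F$.

Translation by $x$ changes $\|\cdot\|_1$ on $\mathcal P_n$ by bounded factors, so assume $x=0$. Write $F=\sum f_\beta z^\beta$. For $\rho\in[r^3,r^2]^d$, let $\mathcal A_\rho$ be the Banach algebra of power series with norm $\|\sum g_\beta z^\beta\|_\rho=\sum|g_\beta|\rho^\beta$. We have $\|F\|_\rho\ge1$, and Cauchy's estimates give

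$$\sum_{|\beta|>m}|f_\beta|\rho^\beta\le\sum_{|\beta|>m}r^{|\beta|-m}\le\tfrac18 .$$

Let $J=\dim\mathcal P_m$, and consider two different non-zero terms $|f_\beta|\rho^\beta$ of degree at most $m$. The logarithm of their ratio is a non-constant affine function of $(\log\rho_1,\dots,\log\rho_d)$ with integer slopes. So the ratio lies in $[\frac1{4J},4J]$ on at most a fraction $2\log(4J)/\log\frac1r$ of the cube $[3\log r,2\log r]^d$.

For small $r$ we can therefore choose $\rho$ so that this happens for no pair. Let $a=|f_\alpha|\rho^\alpha$ be the largest term with $|\alpha|\le m$. The other terms of degree at most $m$ add up to at most $a/4$. Hence

$$a\ge\tfrac12\qquad\text{and}\qquad\|F-f_\alpha z^\alpha\|_\rho\le a/2.$$

Now we divide by $F$ in the manner of Grauert [11]. Let $\mathcal R\subset\mathcal A_\rho$ be the closed span of the monomials not divisible by $z^\alpha$. Give $\mathcal A_\rho\oplus\mathcal R$ the norm $a\|G\|_\rho+\|R\|_\rho$. The map $(G,R)\mapsto f_\alpha z^\alpha G+R$ is an isometry onto $\mathcal A_\rho$, and $(G,R)\mapsto FG+R$ differs from it by an operator of norm at most $\frac12$. Thus every polynomial $P$ has a representation

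$$P=FG+R,\qquad\|G\|_\rho\le4\|P\|_1,\quad\|R\|_\rho\le2\|P\|_1,$$

with $R\in\mathcal R$ depending linearly on $P$.

Put $n=d!\,q^{d-1}m$ and $N=qn=Am$. A monomial $z^\beta\in\mathcal R$ has $\beta_i<\alpha_i$ for some $i$. So the number of such monomials of degree less than $N$ is at most

$$|\alpha|N^{d-1}\le mN^{d-1}=n^d/d!<\dim\mathcal P_n.$$

Hence there is $P\in\mathcal P_n$ with $\|P\|_1=1$ whose remainder $R$ has no terms of degree less than $N$. On $\Delta(0,r^4)$ we have $|z_i|\le r\rho_i$, so $|R|\le2r^N$ and $|G|\le4$ there. By (7),

$$c_nr^{4\kappa n}\le\|P\|_{X\cap\Delta(0,r^4)}\le4\|F\|_{X\cap\Delta(0,r^4)}+2r^N.$$

Since $N\ge4\kappa n+1$, the left side is at least $6r^N$ for small $r$. This proves (10).

*Step 2. From holomorphic to psh functions.*

Let $x\in X$ and let $v$ be psh near $\Delta(x,2r)$. Suppose that $v\le0$ on this polydisc and that $v(z_0)\ge-1$ for some $z_0\in\Delta(x,r^4)$. We claim that

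$$\max_{\Delta(y,r^m)}v\ge-B\qquad\text{for some }y\in X\cap\Delta(x,r^4).\tag{11}$$

We use Demailly's approximation argument [8]. Put $\lambda=(m-1)\log\frac1r$ and apply Lemma 2 to $\phi=2\lambda v$ on the interior of $\Delta(x,2r)$. For $z\in\Delta(x,r)$ and $0<\delta\le r$, the mean value inequality for $|F|^2$ gives

$$|F(z)|\le C\Big(\frac r\delta\Big)^d\exp\Big(\lambda+\lambda\max_{\Delta(z,\delta)}v\Big)\le r^{-m}\Big(\frac r\delta\Big)^d\exp\Big(\lambda\max_{\Delta(z,\delta)}v\Big).$$

Taking $\delta=r$ and recalling that $F(z_0)=1$, we see that (10) applies. It provides $y\in X\cap\Delta(x,r^4)$ with $|F(y)|\ge r^{Am}$. Taking $z=y$ and $\delta=r^m$, we obtain

$$\max_{\Delta(y,r^m)}v\ge-\frac{(A+d+1)m}{m-1}\ge-B.$$

*Step 3. Descent to a point of $X$.*

Fix $L=2B$ and $m=4\cdot5^L$, and choose $r_0$ so that Step 2 holds for this $m$ and all $r\le r_0$. We may assume that $u\not\equiv-\infty$ on $\Delta(x,2r)$. Put

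$$M(z,s)=\max_{\Delta(z,s)}u,\qquad\omega(z,s)=M(z,2s)-M(z,s^4).$$

Let $\eta>0$ with $\omega(x,r)\le\eta$. Applying (11) to $v=(u-M(x,2r))/\eta$, we find $y\in X\cap\Delta(x,r^4)$ with

$$M(y,r^m)\ge M(x,2r)-B\eta.$$

The radii $s_j=r^{5^j}$ satisfy $2s_{j+1}\le s_j^4$ and $s_L^4=r^m$, and $\Delta(y,2s_1)\subset\Delta(x,2r)$. Telescoping gives

$$\sum_{j=1}^L\omega(y,s_j)\le M(x,2r)-M(y,r^m)\le B\eta.$$

So one of these radii, call it $s$, satisfies

$$\omega(y,s)\le\eta/2\qquad\text{and}\qquad M(y,2s)\ge M(x,2r)-B\eta.$$

Repeat the argument with $(y,s,\eta/2)$ in place of $(x,r,\eta)$, and continue indefinitely. We obtain nested polydiscs with centers in $X$, which shrink to a point $x_\infty\in X\cap\Delta(x,2r)$. By upper semicontinuity,

$$u(x_\infty)\ge M(x,2r)-B\eta\big(1+\tfrac12+\tfrac14+\cdots\big)=M(x,2r)-2B\eta.$$

Letting $\eta$ decrease to $\omega(x,r)$ gives (8) with $\theta=1/(2B)$. □

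The set $X$ satisfies *Markov's inequality* if, for some $C$ and $a\ge1$,

$$\|\partial_iP\|_X\le C(\deg P)^a\|P\|_X\qquad\text{for all polynomials }P\text{ and all }i.$$

It is *$L$-regular* if the extremal function

$$L_X(z)=\sup\{\tfrac1n\log|P(z)|:\ n\ge1,\ P\in\mathcal P_n,\ \|P\|_X\le1\}$$

is continuous on $\mathbb C^d$. Equivalently, $L_X(z)\to0$ as $z$ approaches $X$, see [17, Section 5.1].

**Corollary 6.** *Every compact set $X\subset\mathbb R^d$ satisfying Markov's inequality is non-pluripolar and $L$-regular, and it satisfies (9).*

**Proof.** That Markov's inequality implies a local one is due to Bos and Milman [6]. Here is a short argument for (7). Let $x=0\in X$, let $R\ge1$ exceed the diameter of $X$, and put

$$g(y)=(1-\|y\|_2^2/R^2)^N,\qquad N=\lceil r^{-3}\rceil.$$

Then $0\le g\le1$ on $X$, and $g\le e^{-1/(R^2r)}$ on $X\setminus\Delta(0,r)$. For $P\in\mathcal P_n$ and $j\le n$, the Taylor coefficients of order $j$ at $0$ are at most $C_nN^{aj}\|Pg\|_X$ for $Pg$, and at most $C_nN^j$ for $1/g$. Multiplying the two series gives

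$$\|P\|_1\le C_nN^{an}\Big(\|P\|_{X\cap\Delta(0,r)}+e^{-1/(R^2r)}\|P\|_1\Big).$$

For small $r$ the last term can be absorbed. So (7) holds with $\kappa=3a$, and Theorem 5 applies.

By Lemma 3, the functions $u=\frac1n\log|P|$ in the definition of $L_X$ have a common upper bound $C$ on the polydiscs $\Delta(x,1)$, $x\in X$. They are non-positive on $X$, so iterating (8) gives $u\le(1-\theta)^jC$ on $\Delta(x,2r_0^{5^j})$. Hence $L_X(z)\to0$ as $z$ approaches $X$. □

## 4. Fractal sets

### 4.1. Self-affine sets

The *attractor* of finitely many contractions $f_i$ is the unique non-empty compact set $X$ with $X=\bigcup f_i(X)$. It is *self-affine* if the $f_i$ are invertible affine maps, and *self-similar* if they are similarities. We impose no separation condition. For a word $w=i_1\dots i_j$ of length $|w|=j$, put $f_w=f_{i_1}\circ\dots\circ f_{i_j}$.

**Theorem 7.** *Let $X\subset\mathbb R^d$ be a self-affine set with more than one point. Then its Zariski closure $V\subset\mathbb C^d$ is irreducible, $X$ is not pluripolar in $V$, and*

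$$\log\mathcal N(\varepsilon,I_{\sigma,X})\sim\frac{2^k\deg V}{(k+1)!}\,\psi_k(\varepsilon),\qquad k=\dim V.$$

*If $X$ is self-similar, then $k$ is the dimension of its affine hull and $\deg V=1$. The target space may be replaced by $L_p(\mu)$ for admissible $\mu$ and $1\le p<\infty$.*

**Proof.** *Step 1. The variety.* From $f_i(X)\subset X$ we get a descending chain of algebraic sets $V\supset f_i(V)\supset f_i^2(V)\supset\cdots$. It stabilizes, so $f_i(V)=V$.

Let $V_0$ be an irreducible component of $V$. Each $f_w$ permutes the components, so one of its powers preserves $V_0$. Therefore $V_0$ contains the fixed point of $f_w$. These fixed points are dense in $X$, whence $V_0=V$.

By the same density, the fixed point $p$ of some $f_w$ is a regular point of $V$. The affine tangent space $T$ at $p$ is invariant under $f_w$. If $f_w$ is a similarity and $z\in V\setminus\{p\}$, the ratio $\operatorname{dist}(f_w^jz,T)/\|f_w^jz-p\|_2$ is independent of $j$ and tends to $0$. Thus $V=T$ in the self-similar case.

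*Step 2. Non-pluripolarity.* Some projection $\pi$ onto $k$ of the coordinates is biholomorphic on a neighborhood of $p$ in $V$. Choose a piece $X'=f_{w'}(X)$ inside this neighborhood. We verify (7) for the set $\pi(X')\subset\mathbb R^k$.

Given $x\in X'$ and $0<r\le1$, choose a word $v$ with

$$x\in f_v(X)\subset X'\cap\Delta(x,r),\qquad|v|\le C+C\log\tfrac1r.$$

Let $K=V\cap\bigcup_{z\in X}\Delta(z,1)$. Since $f_v(V)=V$ and $f_v^{-1}$ has Lipschitz constant at most $C^{|v|}$, the set $f_v(K)$ contains $V\cap\Delta(x,cr^\kappa)$ for a fixed $\kappa\ge1$. Hence $\pi(f_v(K))\supset\Delta(\pi x,cr^\kappa)$, with a smaller $c$.

By Zariski density, $\|\cdot\|_X$ is a norm on the finite-dimensional space $\mathcal P_n|_V$. So for every polynomial $Q$ on $\mathbb C^k$ of degree at most $n$, using (3),

$$\|Q\|_{\pi(X')\cap\Delta(\pi x,r)}\ge\|Q\circ\pi\circ f_v\|_X\ge c_n\|Q\circ\pi\circ f_v\|_K\ge c_nr^{\kappa n}\|Q\|_1.$$

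By Theorem 5, $\pi(X')$ is not pluripolar in $\mathbb C^k$. Hence $X$ is not pluripolar in $V$, and Lemma 4 applies. □

### 4.2. Rough sets and paths

**Theorem 8.** *The following compact sets have the local Markov property. They therefore satisfy (9), with $d$ the dimension of the ambient space.*

(a) *Every $X\subset\mathbb R^d$ for which there is $c>0$ such that no set $X\cap\Delta(x,r)$, $x\in X$, $0<r\le1$, lies within distance $cr$ of a hyperplane.*

(b) *The graph of every $g:[0,1]\to\mathbb R$ with $c|I|^\alpha\le\operatorname{osc}_Ig\le C|I|^\alpha$ for all intervals $I\subset[0,1]$, where $0<\alpha<1$.*

(c) *Almost surely, the range and the graph over $[0,1]$ of a Brownian motion $W$ in any dimension.*

Part (b) includes the Weierstrass functions $\sum_jb^{-\alpha j}\cos(b^js)$ with integer $b\ge2$, see [5, Chapter 5].

**Proof.** Under (a), one has $\|P\|_{\Delta(x,r)}\le C_n\|P\|_{X\cap\Delta(x,r)}$ on $\mathcal P_n$ by [15, Chapter II]. Together with (3), this gives (7) with $\kappa=1$.

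For the other parts we magnify a piece of $X\cap\Delta(x,r)$ by an invertible affine map with coefficients $O(r^{-\kappa})$. By (2), it suffices that the magnified piece $Y$ satisfy

$$\|Q\|_Y\ge c_n\|Q\|_1\qquad(Q\in\mathcal P_n).\tag{12}$$

(b) The functions that vanish at $0$ and obey the given oscillation bounds form a compact family in $C[0,1]$. No non-zero real polynomial $Q(s,y)$ vanishes on the graph of such a function. Indeed, one of least degree would depend on $y$, and $\partial_yQ$ would be non-zero somewhere on the graph. The function would then be smooth on an interval, contrary to the lower oscillation bound. By compactness, (12) holds uniformly for these graphs.

The family contains every rescaling $s\mapsto h^{-\alpha}(g(a+hs)-g(a))$ with $[a,a+h]\subset[0,1]$. Choosing $h=cr^{1/\alpha}$ gives (7) with $\kappa=1/\alpha$.

(c) Property (7) passes to coordinate projections, so it suffices to treat the graph. Fix $n$. Choose $\dim\mathcal P_n$ points $(s_i,y_i)$ with distinct $s_i\in(0,1)$ whose interpolation determinant for $\mathcal P_n$ is non-zero. As a function of the $y_i$, this determinant is a non-zero polynomial. The vectors $W(s_i)$ have a joint density, so it is almost surely non-zero at $y_i=W(s_i)$. Hence the graph over $[0,1]$ satisfies (12) with probability at least $\frac12$, for a suitable $c_n$.

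Call an interval $[a,a+h]$ *good* if the graph of $s\mapsto h^{-1/2}(W(a+hs)-W(a))$ satisfies (12) with this $c_n$. Divide $[0,1]$ into $j$ equal blocks and each block into $j$ equal intervals. By independence, the probability that some block has no good interval is at most $j2^{-j}$. So, almost surely, every block has one for all large $j$.

The path is almost surely $\frac13$-Hölder. For $j=\lceil Cr^{-3}\rceil$, the graph over the block belonging to $x$ therefore lies in $\Delta(x,r)$. Magnifying a good interval in this block requires coefficients $O(j^2)$. This proves (7) with $\kappa=6$. □

### 4.3. Attractors of analytic maps

Non-linear maps do not preserve $\mathcal P_n$. However, the descent in Step 3 of Theorem 5 can be carried out with the maps themselves.

**Theorem 9.** *Let $K\subset\mathbb R^d$ be compact and convex. Let $X$ be the attractor of finitely many maps $f_i:K\to K$ that are real-analytic near $K$ and whose derivatives on $K$ are invertible and of norm less than $1$. If a non-zero holomorphic function on a connected complex neighborhood of $K$ vanishes on $X$, then $\log\mathcal N(\varepsilon,I_{\sigma,X})=O(t^d)$. Otherwise $X$ is not pluripolar and (9) holds.*

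**Proof.** Suppose such a function exists. Near each point of $X$, divide by it using the Weierstrass theorem with bounds [13, Theorem 6.1.1]. In suitable coordinates, every $f\in\mathcal B$ then agrees locally on $X$ with a polynomial in $z_d$ of fixed degree, whose coefficients are uniformly bounded holomorphic functions of the other variables. Truncating their Taylor series gives $\varepsilon$-approximations from a bounded subset of a space of dimension $O(t^{d-1})$. Finitely many such neighborhoods cover $X$, so the entropy is $O(t^d)$.

Now suppose that no such function exists. Let $\Omega'\subset\Omega$ be the open Euclidean neighborhoods of $K$ in $\mathbb C^d$ of radii $\rho'<\rho$. We choose the radii so that the $f_i$ are locally biholomorphic contractions near $\overline\Omega$ and $f_i(\overline\Omega)\subset\Omega'$. By the inverse function theorem there is $\tau\in(0,1)$ such that $f_w(\Omega)$ contains the ball of radius $\tau^{|w|}\rho$ about each point of $f_w(X)$.

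Let $\mathcal U$ be the set of psh functions $u\le0$ on $\Omega$ with $\max_{\overline{\Omega'}}u\ge-1$. For a non-empty word $w$ put

$$a_w(u)=\max_{f_w(\overline\Omega)}u,\qquad b_w(u)=\sup_{f_w(\Omega')}u.$$

The set $\mathcal U$ is compact in $L^1_{\rm loc}$, and $a_w$ is upper semicontinuous on it by Hartogs' lemma [14, Section 3.2]. Since $f_w(\Omega')$ is open, $b_w$ is lower semicontinuous.

Let $u\in\mathcal U$. By Siu's theorem [24], the points where its Lelong number is at least $1/(2\log\frac1\tau)$ form a proper analytic subset of $\Omega$. As $\Omega$ is convex, a non-zero holomorphic function vanishes on this subset. So some $x\in X$ has a smaller Lelong number.

Let $w_j$ be the word formed by the first $j$ letters of an address of $x$. Then $\liminf a_{w_j}(u)/j>-\frac12$. Since $a_{w_{j+1}}\le b_{w_j}$, some $w=w_j$ satisfies $a_w(u)-b_w(u)<\frac12$. By semicontinuity and compactness, there is a single constant $C$ such that every $u\in\mathcal U$ has a word $w$ with

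$$a_w(u)-b_w(u)<\tfrac12\qquad\text{and}\qquad b_w(u)>-C.$$

Now $2(u\circ f_w-a_w(u))$ again belongs to $\mathcal U$. Iterating gives nested compact sets that shrink to a point of $X$, on each of which $\max u\ge-2C$. Hence $\max_Xu\ge-2C$ for all $u\in\mathcal U$.

If $X$ were pluripolar, we could compose a local psh function that is $-\infty$ on $X$ with $f_w$ for a long word $w$. After normalization it would belong to $\mathcal U$, a contradiction. Lemma 4 completes the proof. □

**Remark 10.** The exponent $\kappa n$ in (7) cannot be replaced by $\kappa n^2$. Let $X$ be the graph of $e^s$ over $[0,1]$. The functions $P(s,e^s)$, $P\in\mathcal P_n$, are the solutions of a linear differential equation with constant coefficients of order $\binom{n+2}2$. By Taylor's formula, (7) holds with exponent $\binom{n+2}2-1$. Yet the first part of the preceding proof bounds the entropy by $O(t^2)=o(\psi_2(\varepsilon))$.

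**Remark 11.** In the setting of Lemma 4, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gaussian integral operator on $L_2(\mu)$. They are the squared singular values of the embedding, so Lemma 1, (6) and the min–max principle give

$$\log\frac1{\lambda_j}\sim\frac1k\Big(\frac{k!\,j}D\Big)^{1/k}\log j.$$

By Theorem 7, this applies to every self-affine measure with positive weights that is not a point mass.

## 5. An application to small deviations of Gaussian fields

Let $Z_\sigma$ be the centered Gaussian field on $\mathbb R^d$ with covariance $\exp(-\sigma^2\|x-y\|_2^2)$, and put

$$\varphi(\varepsilon)=-\log\mathbb P\Big(\sup_{x\in X}|Z_\sigma(x)|\le\varepsilon\Big).$$

The order of $\varphi$ was found for intervals in [2] and for cubes in [19]. Exact constants for the $L_2$-norm on cubes are given in [16].

**Theorem 12.** *For the sets in Theorem 7,*

$$\varphi(\varepsilon)\sim\frac{2^k\deg V}{(k+1)!}\,\psi_k(\varepsilon).$$

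*For every set with the local Markov property, and in the second case of Theorem 9, this holds with $k=d$ and $\deg V=1$. The supremum may be replaced by the norm of $L_p(\mu)$ for admissible $\mu$ and $1\le p<\infty$.*

**Proof.** Write $\mathcal H(\varepsilon)=\log\mathcal N(\varepsilon,I_{\sigma,X})$, for the norm in question. The inequalities of Kuelbs and Li [18] give

$$\mathcal H(\varepsilon)\le\varphi(\varepsilon)+2,\qquad\varphi(2\varepsilon)\le\mathcal H\Big(\varepsilon\big/\sqrt{2\varphi(\varepsilon)}\Big)+\log2.$$

We have $Z_\sigma=\sum\xi_\nu e_\nu$ with independent standard normal $\xi_\nu$, and $\|e_\nu\|_X\le C4^{-|\nu|}$. So the norm of $Z_\sigma$ is at most $\varepsilon$ if $|\xi_\nu|\le c\,\varepsilon\,2^{|\nu|}$ for all $\nu$. This event has probability at least $\exp(-Ct^{d+1})$, and hence $\log\varphi(\varepsilon)=O(\log t)$.

Multiplying $\varepsilon$ by a factor $e^{o(t)}$ does not change $\psi_k(\varepsilon)$ asymptotically. The two inequalities and (4) therefore give $\varphi(\varepsilon)\sim\mathcal H(\varepsilon)$. □

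**Remark 13.** Our conditions for (9) are sufficient, and we have not characterized all compact sets that satisfy it. General attractors of smooth, non-analytic maps are also not covered.
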